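\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,a4wide,natbib,mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\def\D{\mathfrak{D}}
\def\F{\mathcal{F}}
\def\LP{\mathrm{LP}}
\def\GP{\mathrm{GP}}
\def\SED{\mathrm{SED}}
\def\GKL{\mathrm{GKL}}
\def\WCAP{\mathrm{WCAP}}
\def\Fix{\mathrm{Fix}}
\def\const{\mathrm{const}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Aggregating incoherent agents whose disagreements cancel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Noor and Teodor study rivers. We ask them about $X$, the proposition that the river in our town will flood next spring, and about its negation $\overline{X}$. Their credences turn out to be these:
\begin{center}
\begin{tabular}{r|cc}
& $X$ & $\overline{X}$ \\
\hline
Noor & 0.1 & 0.4 \\
Teodor & 0.7 & 0.4
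\end{tabular}
\end{center}
Neither is coherent, and they are far apart on $X$. But if we average them with equal weights, we get a tie: $0.4$ for each proposition. Any way of restoring coherence that treats the two propositions alike must turn this into $0.5$ for each. Now suppose that we skip the averaging, and look directly for the coherent credences that lie closest to the two experts on average. Does the tie survive? If we measure closeness by squared Euclidean distance, it does. If we use generalized Kullback-Leibler divergence, it does not: we get about $0.4$ for $X$ and $0.6$ for $\overline{X}$.

The central theorem of \citet[Theorem 10]{pettigrew} says that, among the additive Bregman divergences, only squared Euclidean distance makes the direct method agree with linear pooling followed by fixing, and only generalized Kullback-Leibler divergence makes it agree with geometric pooling.\footnote{Theorem numbers, and all of my remarks about Pettigrew's statements and proofs, refer to the arXiv version of September 2017.} I give a shorter proof, which looks only at ties. When the pool is tied, we know in advance which credence function the direct method must return, and a single derivative at that point determines the divergence. The same argument serves for both kinds of pooling.

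Sections \ref{pooling} and \ref{fixing} supply the definitions. Section \ref{results} states the theorem, and then takes up its companion for the other direction of the divergence \citep[Theorem 13]{pettigrew}. One clause of the companion is false as stated, and I correct it. Section \ref{significance} compares the argument with earlier work, and section \ref{conclusion} concludes. All proofs are in the Appendix, and they use only elementary calculus and convexity.

\section{Pooling credences}\label{pooling}

Fix a partition $\F=\{X_1,\ldots,X_m\}$ with $m\geq 2$. We identify a credence function with the list of its values, so the set of credence functions is $C_\F=[0,1]^m$. The coherent ones, whose values sum to 1, form the set $P_\F$. A credence function is \emph{constant} if its values are all equal. The only one that is both constant and coherent is $u=(\frac1m,\ldots,\frac1m)$.

Our agents have credence functions $c_1,\ldots,c_n$ and weights $\alpha_1,\ldots,\alpha_n$ that sum to 1. Agents of weight zero are omitted, so all weights are positive. There are two familiar ways to pool them.\footnote{\citet{genest} survey both.}
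\begin{quote}
\textbf{Linear Pooling (LP)}
\[
\LP(c_1,\ldots,c_n)=\sum_{k=1}^n\alpha_kc_k.
\]
\textbf{Geometric Pooling (GP)} Put $G_j=\prod_{k=1}^n c_k(X_j)^{\alpha_k}$ and $Z=\sum_{j=1}^m G_j$. Provided $Z>0$,
\[
\GP(c_1,\ldots,c_n)=(G_1/Z,\ldots,G_m/Z).
\]
\end{quote}

\section{Bregman divergences and fixing}\label{fixing}

We measure how far apart two credence functions are using the divergences of \citet{bregman}.

\begin{definition}
Let $\varphi$ be continuous and strictly convex on $[0,1]$, and twice continuously differentiable on $(0,1)$. The \emph{additive Bregman divergence generated by $\varphi$} is
\[
\D(c,c')=\sum_{j=1}^m d(c(X_j),c'(X_j)),\quad\text{where}\quad d(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y).
\]
\end{definition}
At 0 and 1, we read $\varphi'$ as a one-sided limit, possibly infinite, with $0\cdot\infty=0$.\footnote{Pettigrew leaves the behaviour of $\varphi$ at the endpoints implicit, and I adopt the usual conventions. In identifying a divergence, continuity at the endpoints serves only to extend a formula for $\varphi$ from $(0,1)$ to $[0,1]$.} By strict convexity, $d(x,y)\geq0$, with equality only when $x=y$. Adding an affine function to $\varphi$ leaves $d$ unchanged. The generators $x^2$ and $x\log x-x$ give, respectively, \emph{squared Euclidean distance} and \emph{generalized Kullback-Leibler divergence}:
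\begin{align*}
\SED(c,c')&=\sum_{j=1}^m\big(c(X_j)-c'(X_j)\big)^2,\\
\GKL(c,c')&=\sum_{j=1}^m\Big(c(X_j)\log\frac{c(X_j)}{c'(X_j)}-c(X_j)+c'(X_j)\Big).
\end{align*}

A divergence lets us repair one agent, or repair and aggregate a whole group at once. Each can be done in two directions.\footnote{The names and notation are Pettigrew's. His group method generalizes one due to \citet{osherson}.}
\begin{quote}
\textbf{Fixing}
\[
\Fix_{\D_1}(c)=\argmin_{p\in P_\F}\D(p,c),\qquad
\Fix_{\D_2}(c)=\argmin_{p\in P_\F}\D(c,p).
\]
\textbf{Weighted Coherent Approximation Principle (WCAP)}
\begin{align*}
\WCAP_{\D_1}(c_1,\ldots,c_n)&=\argmin_{p\in P_\F}\sum_{k=1}^n\alpha_k\D(p,c_k),\\
\WCAP_{\D_2}(c_1,\ldots,c_n)&=\argmin_{p\in P_\F}\sum_{k=1}^n\alpha_k\D(c_k,p).
\end{align*}
\end{quote}
A method is undefined if the quantity to be minimized is infinite throughout $P_\F$. The composite $\Fix\circ\LP$ pools the agents and fixes the result, while $\LP\circ\Fix$ fixes each agent and pools the results; likewise for $\GP$. Unless I say otherwise, an identity between methods is asserted for all groups of agents and all weights.

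\section{The main results}\label{results}

\subsection{Distance from coherence}

Here is Pettigrew's theorem.\footnote{He speaks of positive linear transformations of $\SED$ and $\GKL$. Since $\D(c,c)=0$, these are just positive multiples.}

\begin{theorem}\label{main}
Let $m\geq2$, and let $\D$ be an additive Bregman divergence.
\begin{enumerate}
\item[\emph{(i)}] $\WCAP_{\D_1}=\Fix_{\D_1}\circ\LP$ iff $\D$ is a positive multiple of $\SED$.
\item[\emph{(ii)}] $\WCAP_{\D_1}=\Fix_{\D_1}\circ\GP=\GP\circ\Fix_{\D_1}$ iff $\D$ is a positive multiple of $\GKL$.
\end{enumerate}
\end{theorem}

The proof gives a little more than this. From left to right, it needs the identities for only one choice of $n\geq2$ and of positive weights, and only for credences strictly between 0 and 1. It never uses the second identity in (ii).

The idea is to imitate Noor and Teodor. Let the agents disagree about $X_1$, and let them all assign to every other cell the average of their credences in $X_1$, arithmetic for (i) and geometric for (ii). Their pool is then constant, so $\WCAP$ must return $u$. But it can do so only if averaging the agents' values of $\varphi'$ also produces a tie. This forces $\varphi'$ to be an affine function of $x$ in the first case, and of $\log x$ in the second.

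\subsection{Distance to coherence}

Pettigrew's Theorem 13(iii) says that $\WCAP_{\D_2}=\Fix_{\D_2}\circ\LP=\LP\circ\Fix_{\D_2}$ exactly when $\D$ is a positive multiple of $\SED$. This cannot be right as it stands. Give equal weights to $(1,1,0)$ and $(0,0,1)$, and use $\SED$. Pooling first yields $(\frac13,\frac13,\frac13)$, while fixing first yields $(\frac14,\frac14,\frac12)$. No other way of fixing does better:

\begin{proposition}\label{impossible}
If $m\geq3$, no map $F:C_\F\to P_\F$ that leaves coherent credence functions unchanged satisfies $F\circ\LP=\LP\circ F$.
\end{proposition}

The source of the trouble is the formula for $\SED$-fixing in Pettigrew's Proposition 1(i), namely
\[
\pi(c)=c+\Big(1-\sum_{j=1}^m c(X_j)\Big)u,
\]
which can produce negative values. Call $c$ \emph{tame} if $\pi(c)$ has none. Every credence function whose values sum to at most 1 is tame, and when $m=2$ every credence function is. We can now state the companion theorem correctly. Its first two clauses are Pettigrew's, unchanged.\footnote{In this direction a minimizer need not be unique. Clause (i) holds as an identity between sets of minimizers. In (iii) and (iv), as in Pettigrew's treatment, the methods are functions, so agreement includes each returning a single credence function.}

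\begin{theorem}\label{companion}
Let $\D$ be the additive Bregman divergence generated by $\varphi$.
\begin{enumerate}
\item[\emph{(i)}] $\WCAP_{\D_2}=\Fix_{\D_2}\circ\LP$.
\item[\emph{(ii)}] $\WCAP_{\D_2}$, $\Fix_{\D_2}\circ\LP$, and $\LP\circ\Fix_{\D_2}$ agree on coherent agents.
\item[\emph{(iii)}] If $m\geq3$, these three methods agree on tame agents iff $\D$ is a positive multiple of $\SED$.
\item[\emph{(iv)}] If $m=2$, they agree on all agents iff $\varphi''(x)=\varphi''(1-x)$ for all $0<x<1$.
\end{enumerate}
\end{theorem}
So with three or more cells, Pettigrew's `only if' holds under a weaker hypothesis, while his `if' needs a restriction. With two cells, it is the `only if' that fails, as $\varphi(x)=x^2+(x-\frac12)^4$ shows.

\section{The significance of the proof}\label{significance}

Pettigrew begins with first-order conditions for the minimizers at an arbitrary group of agents (his Lemma 15 and Corollary 17). He then argues separately for the two clauses of Theorem \ref{main}. For linear pooling, he compares those conditions at the agents $(a,0)$ and $(b,0)$. For geometric pooling, he uses both of the assumed identities to derive three auxiliary equations, reduces these to Cauchy's logarithmic equation, and quotes its solution.

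I borrow from his linear case the idea of agents who differ in just one cell. My addition is to choose their remaining credences so that the pool is tied. This removes the general first-order conditions, the separate argument for geometric pooling, and the appeal to Cauchy's equation. And since the minimizer is always $u$, we never need to ask whether it might lie on the boundary of $P_\F$, where those first-order conditions can fail.

The other ingredients are known. The equation that the tie produces is the one Pettigrew meets in his Theorem 12, on aggregation without a coherence constraint. Its solution is a smooth case of the classical fact that a quasi-arithmetic mean determines its generator up to an affine transformation \citep[Theorem 83]{hlp}; in this case the proof takes one line, and I include it. The identities that give the right-to-left directions and Theorem \ref{companion}(i) are standard in work on Bregman centroids and pooling \citep{banerjee,abbas,nielsen}. \citet{neyman} extend the correspondence between divergences and pooling methods to general proper scoring rules, and \citet{csiszar} singles out $\SED$ and $\GKL$ using different axioms. Finally, the use of a coherent second agent in the proof of Theorem \ref{companion}(iii) also follows Pettigrew.

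There is a philosophical consequence too. Pettigrew's No Dilemmas argument asks that the different routes from a group of agents to a coherent aggregate should always agree. The proof shows that a much weaker demand already selects the divergence: whenever the pool favours no cell over another, $\WCAP_{\D_1}$ should favour none either. This helps those who pool linearly, since Proposition \ref{impossible} shows that they cannot meet the full demand once there are three cells.

\section{Conclusion}\label{conclusion}

To discover which divergence goes with linear or geometric pooling, we need only consult agents whose disagreements cancel. That one test yields both clauses of Pettigrew's theorem, for every partition with at least two cells and for any fixed positive weights on two or more agents.

\section{Appendix: Proofs}

Throughout, $p=(p_1,\ldots,p_m)$ is coherent, and `$\const$' denotes a finite quantity that does not depend on $p$.

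\subsection{Proof of Theorem \ref{main}}

\emph{Left to right, both clauses.} Let $g(x)=x$ for (i), and $g(x)=\log x$ for (ii). Fix $n\geq2$ positive weights and put $\alpha=\alpha_1$. Given $x,y\in(0,1)$, define $z\in(0,1)$ by $g(z)=\alpha g(x)+(1-\alpha)g(y)$, and take
\[
c_1=(x,z,\ldots,z),\qquad c_2=\cdots=c_n=(y,z,\ldots,z).
\]
Their pool $c$ is constant: it is $(z,\ldots,z)$ in (i) and $u$ in (ii). Hence $\D(p,c)=\sum_j\varphi(p_j)+\const$, which by strict convexity is least exactly at $p=u$. So $\Fix_{\D_1}(c)=u$, and by hypothesis $u$ also minimizes
\[
\sum_k\alpha_k\D(p,c_k)=\sum_j\varphi(p_j)-p_1\big[\alpha\varphi'(x)+(1-\alpha)\varphi'(y)-\varphi'(z)\big]+\const.
\]
Here we have used $p_2+\cdots+p_m=1-p_1$. Differentiate at $u$ in the direction $(1,-1,0,\ldots,0)$. The sum contributes $\varphi'(\frac1m)-\varphi'(\frac1m)=0$, so the square bracket must vanish. Writing $h=\varphi'\circ g^{-1}$, $s=g(x)$, and $t=g(y)$, this says that
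\[
h(\alpha s+(1-\alpha)t)=\alpha h(s)+(1-\alpha)h(t)
\]
for all $s,t$ in the interval $g((0,1))$. Differentiating in $s$, and separately in $t$, gives $h'(s)=h'(\alpha s+(1-\alpha)t)=h'(t)$. Thus $\varphi'=ag+b$ for some constants $a,b$, with $a>0$ by strict convexity. Up to an affine term, then, $\varphi(x)$ is $\frac a2x^2$ in (i) and $a(x\log x-x)$ in (ii). So $\D$ is $\frac a2\SED$ or $a\,\GKL$, respectively.\medskip

\noindent\emph{Right to left.} A positive multiple has the same minimizers, so we may take $\D$ to be $\SED$ or $\GKL$. Expanding the definitions,
\begin{align*}
\sum_k\alpha_k\SED(p,c_k)&=\SED\big(p,\LP(c_1,\ldots,c_n)\big)+\const,\\
\sum_k\alpha_k\GKL(p,c_k)&=\sum_jp_j\log\frac{p_j}{G_j}+\const=\GKL\big(p,\GP(c_1,\ldots,c_n)\big)+\const.
\end{align*}
The first line gives (i). The second holds whenever $Z>0$, each expression being infinite just when $p_j>0=G_j$ for some $j$. Since a geometric pool is coherent, this line gives $\WCAP_{\GKL_1}=\GP=\Fix_{\GKL_1}\circ\GP$. With $n=1$, it shows that $\Fix_{\GKL_1}$ simply rescales a credence function to have sum 1. Rescaling an agent multiplies all the $G_j$ by the same factor, so $\GP\circ\Fix_{\GKL_1}=\GP$ as well. When $Z=0$, all three methods in (ii) are undefined. \hfill$\Box$

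\subsection{Proof of Proposition \ref{impossible}}

Suppose $F$ is such a map. For $i\neq j$, let $e$ assign 1 to $X_i$ and $X_j$ and 0 to the other cells, and let $\mathbf 0$ assign 0 to every cell. The equally weighted pool of $\mathbf 0$ and $e$ is $\frac12e$, which is coherent. So $\frac12F(\mathbf 0)+\frac12F(e)=\frac12e$, and $F(\mathbf 0)$ must vanish outside $X_i$ and $X_j$. As $m\geq3$, every cell lies outside some such pair. Hence $F(\mathbf 0)=\mathbf 0$, which is not coherent. \hfill$\Box$

\subsection{Proof of Theorem \ref{companion}}

\emph{Clauses (i) and (ii).} For fixed $t$, the difference $d(x,t)-\varphi(x)$ is affine in $x$. So, with $\bar x=\sum_k\alpha_kx_k$,
\begin{equation}\label{mean}
\sum_k\alpha_kd(x_k,t)=d(\bar x,t)+\sum_k\alpha_k\varphi(x_k)-\varphi(\bar x).
\end{equation}
This remains true at an endpoint $t$ where $\varphi'$ is infinite: both sides are 0 if every $x_k=t$, and both are infinite otherwise. Summing over cells gives
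\[
\sum_k\alpha_k\D(c_k,p)=\D\big(\LP(c_1,\ldots,c_n),p\big)+\const,
\]
which proves (i). Clause (ii) follows, since a linear pool of coherent agents is coherent, and fixing does not alter a coherent credence function.\medskip

\noindent\emph{Clauses (iii) and (iv), left to right.} The constant function $w=\frac12u$ is tame. Permuting the cells leaves $\D(w,\cdot)$ unchanged, so its unique coherent minimizer is $u$. Take any coherent $p$ whose values are all positive. For small $\alpha>0$ we can write $p=\alpha u+(1-\alpha)q$ with $q$ coherent. Put
\[
c=\alpha w+(1-\alpha)q=p-\tfrac\alpha2u.
\]
By hypothesis, $\Fix_{\D_2}(c)=\alpha u+(1-\alpha)q=p$. Thus $p$ is an interior minimizer of $\D(c,\cdot)$ on $P_\F$, and so the partial derivatives
\[
\frac{\partial}{\partial p_j}\D(c,p)=\big(p_j-c(X_j)\big)\varphi''(p_j)=\frac{\alpha}{2m}\varphi''(p_j)
\]
are all equal. In particular, $\varphi''(p_1)=\varphi''(p_2)$. For $m=2$, this is the condition in (iv). For $m\geq3$, it gives $\varphi''(x)=\varphi''(t)$ whenever $x,t>0$ and $x+t<1$. Any two points of $(0,1)$ can be paired with the same small $t$, so $\varphi''$ is constant and $\D$ is a positive multiple of $\SED$.\medskip

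\noindent\emph{Clauses (iii) and (iv), right to left.} The map $\pi$ is affine, so it commutes with $\LP$, and a linear pool of tame agents is tame. Given (i), it therefore suffices to show that $\Fix_{\D_2}(c)=\pi(c)$ for tame $c$.

For $\SED$, this holds because $\pi(c)$ is the orthogonal projection of $c$ onto the hyperplane $\sum_jp_j=1$, and it lies in $P_\F$. In (iv), the functions $\varphi(x)$ and $\varphi(1-x)$ differ by an affine term, so $d(b,1-t)=d(1-b,t)$. By (\ref{mean}),
\[
\D\big((a,b),(t,1-t)\big)=d(a,t)+d(1-b,t)=2d\big(\tfrac{1+a-b}{2},t\big)+\const.
\]
This is least exactly at $t=\frac{1+a-b}{2}$, that is, at $\pi((a,b))$. \hfill$\Box$

\end{document}
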